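# VaR as the CVaR sensitivity: A short proof by Fatou's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract** Balbás, Balbás and Balbás (2017a) approximate VaR by differences of two CVaRs. Their main theorem gives conditions, including uniform convergence on the feasible set, under which cluster points of the approximating solutions minimize VaR. We prove the whole theorem in a few lines from the definition of VaR. For feasible cluster points in the $L^1$-norm, the proof is one tail inequality followed by Fatou's lemma, and uniform convergence is not needed. The formula giving VaR as a limit of CVaR differences becomes a corollary. We also reprove their necessary optimality conditions on convex feasible sets, with three of the multipliers in closed form and without dual problems.

**Key words** VaR Optimization, CVaR Differences, Fatou's Lemma, Optimality Conditions.

**A.M.S. Classification** 90C26, 90C46, 91G70.

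**J.E.L. Classification** C02, C61, G22.

## 1 Introduction

Banks and insurers often have to choose the feasible position with the lowest $VaR$. This is hard, because $VaR$ is not convex and may be discontinuous. With finitely many states of nature, Wozabal *et al.* (2010) and Wozabal (2012) write it as a difference of two convex functions. For arbitrary probability spaces, Balbás *et al.* (2017a), henceforth BBB, write it as the limit of a sequence $V_n$ of weighted differences of $CVaR$s. The functionals $V_n$ are the quantile averages of Cont *et al.* (2010), now called Range Value at Risk. Other links between $VaR$ and $CVaR$ appear in Balbás *et al.* (2017b).

We regard Theorem 4 of BBB as their main result, since it leads from minimizers of $V_n$ to minimizers of $VaR$. Its proof combines the limit formula, two abstract lemmas on sequences of optimization problems, and the continuity of $CVaR$, which is obtained from a dual representation.

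The closest later work we know is Li and Cui (2024, Proposition 3). They prove that the same approximations epi-converge to $VaR$ for continuously distributed losses that are convex in a finite-dimensional decision variable. Convergence of minimizers then follows from the general theory of epi-convergence (Rockafellar and Wets, 1998, Chapter 7), with no uniformity assumption.

Our idea is to read optimality as a bound on a probability. Let $1-\mu$ be the confidence level, let $y_n$ minimize $V_n$, and let $\ell$ be the limit of the optimal values. Monotonicity of quantiles alone gives
$$\mathbb P(y_n<-\ell)\le\mu+1/n .$$
Fatou's lemma then gives $\mathbb P(y_0<-\ell)\le\mu$ at every $L^1$-cluster point $y_0$, and this says that $y_0$, if feasible, is optimal. This use of Fatou's lemma is familiar from the proof that chance constraints define closed sets (see Jiang and Xie, 2020, Appendix D). Here it is applied with a moving confidence level, so that neither the limit formula nor any continuity property of $CVaR$ has to be established first.

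Section 2 fixes the notation. Section 3 proves Theorem 4 of BBB and deduces their limit formula and their Theorem 5. Section 4, on which Section 3 does not depend, proves their only other theorem, the optimality conditions of Theorem 8. No result of BBB is used in any proof. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries and notations

Let $(\Omega,\mathcal F,\mathbb P)$ be any probability space, with expectation $\mathbb E$ and Lebesgue spaces $L^p$. A *cluster point* of a sequence ("agglomeration point" in BBB) is a point each of whose neighborhoods contains terms of arbitrarily large index.

For a random wealth $y\in L^1$ and $0<t<1$, put
$$VaR_{1-t}(y):=-\inf\{x\in\mathbb R;\ \mathbb P(y\le x)>t\}.\tag{1}$$
This is non-increasing in $t$ and positively homogeneous in $y$. Moreover, for $c\in\mathbb R$,
$$VaR_{1-t}(y)\le c\iff\mathbb P(y<-c)\le t,\tag{2}$$
because both sides mean that $\mathbb P(y\le x)\le t$ for every $x<-c$. By (2), $-VaR_{1-t}(y)<x$ exactly when $t<\mathbb P(y<x)$. Hence $t\mapsto-VaR_{1-t}(y)$ has the law of $y$ under Lebesgue measure on $(0,1)$. It is therefore integrable, and one may define
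$$CVaR_{1-t}(y):=\frac1t\int_0^tVaR_{1-s}(y)\,ds.\tag{3}$$

Fix $\mu\in(0,1)$ and an integer $n_0>1/(1-\mu)$. Write $V:=VaR_{1-\mu}$ and, for $n\ge n_0$,
$$V_n(y):=(n\mu+1)\,CVaR_{1-\mu-1/n}(y)-n\mu\,CVaR_{1-\mu}(y)=\int_0^1VaR_{1-\mu-s/n}(y)\,ds.\tag{4}$$
The last equality is (3) with a change of variable. Since (1) is non-increasing in $t$,
$$VaR_{1-\mu-1/n}\le V_n\le V_{n+1}\le V.\tag{5}$$

For $Y\subset L^1$ we compare the problems
$$\text{Min }\{V(y);\ y\in Y\}\tag{6}$$
and
$$\text{Min }\{V_n(y);\ y\in Y\}.\tag{7}$$
BBB divide the objective of (7) by $n\mu$, which does not change its solutions.

## 3 From CVaR differences to the minimum of VaR

Throughout this section, $Y\subset L^1$ and $y_n\in Y$ solves (7) for every $n\ge n_0$.

**Proposition 1** *The sequence $V_n(y_n)$ is non-decreasing, and its limit $\ell$ satisfies $\ell\le V(y)$ for every $y\in Y$.*

**Proof.** Optimality and (5) give $V_n(y_n)\le V_n(y_{n+1})\le V_{n+1}(y_{n+1})\le V_{n+1}(y)\le V(y)$. □

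Thus $\ell$ is the limit superior appearing in the statements of BBB. The next result is their Theorem 4, except that they also assume uniform convergence in *c)*.

**Theorem 2** *a) Assume that $V_n\to V$ uniformly on $Y$. If, for some topology on $Y$, the point $y_0\in Y$ is a cluster point of $(y_n)$ and $V$ is lower semi-continuous at $y_0$, then $y_0$ solves (6) and $V(y_0)=\ell$.*

*b) Assume that $V_n\to V$ uniformly on $Y$, that $Y$ is a convex, closed and bounded subset of $L^p$ with $1<p<\infty$, and that $V$ is weakly lower semi-continuous on $Y$. Then $(y_n)$ has a weak cluster point $y_0\in Y$, which solves (6), and $V(y_0)=\ell$.*

*c) If $y_0\in Y$ is a cluster point of $(y_n)$ in the $L^1$-norm, then $y_0$ solves (6) and $V(y_0)=\ell$.*

**Proof.** By Proposition 1, a point $y_0\in Y$ has both required properties as soon as $V(y_0)\le\ell$.

*a)* Uniform convergence gives $V(y_n)-V_n(y_n)\to0$, so $V(y_n)\to\ell$. If $V(y_0)>c>\ell$, then $V>c$ on a neighborhood of $y_0$. Hence $V(y_n)>c$ for infinitely many $n$, a contradiction.

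*b)* A convex, closed and bounded subset of a reflexive space is weakly compact. Thus $(y_n)$ has a weak cluster point in $Y$, and *a)* applies.

*c)* By (5), $VaR_{1-\mu-1/n}(y_n)\le V_n(y_n)\le\ell$. By (2), therefore,
$$\mathbb P(y_n<-\ell)\le\mu+1/n.\tag{8}$$
Some subsequence $(y_{n_j})$ converges to $y_0$ in $L^1$ and almost surely. Then $\mathbf 1_{\{y_0<-\ell\}}\le\liminf_j\mathbf 1_{\{y_{n_j}<-\ell\}}$ almost surely, so Fatou's lemma and (8) give $\mathbb P(y_0<-\ell)\le\mu$. By (2) again, $V(y_0)\le\ell$. □

The limit formula, Expression (13) of BBB, is a special case.

**Corollary 3** *$V_n(y)\to V(y)$ for every $y\in L^1$.*

**Proof.** Apply Theorem 2*c* with $Y=\{y\}$. □

Theorem 5 of BBB follows as well.

**Corollary 4** *Assume that $V$ is bounded from below on $\widehat Y:=\bigcup_{\lambda\ge1}\lambda Y$. Then $V\ge\ell$ on $\widehat Y$. Under the assumptions of any part of Theorem 2, the point $y_0$ minimizes $V$ on $\widehat Y$, with value $\ell$.*

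**Proof.** Let $y\in Y$. Since $V(\lambda y)=\lambda V(y)$ is bounded from below for $\lambda\ge1$, we have $V(y)\ge0$. Hence $V(\lambda y)\ge V(y)\ge\ell$. Theorem 2 gives $V(y_0)=\ell$. □

**Remark 1** The gain in simplicity can be located precisely. Part *a)* is the usual minimizing sequence argument, and together with the one line of Proposition 1 it replaces Lemmas 1*a* and 2*a* of BBB. The compactness step in *b)* is theirs. The different argument is in *c)*. There BBB use the dual representation of $CVaR$ to make $V_n$ continuous, and uniform convergence to make $V$ continuous on $Y$. Monotone epi-convergence can also remove the uniformity assumption, but that route uses the limit formula, the lower semi-continuity of $V_n$, and two general results (Rockafellar and Wets, 1998, Proposition 7.4 and Theorem 7.31, extended from $\mathbb R^d$ to $L^1$). Inequality (8) makes all of these unnecessary.

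## 4 Optimality conditions for the CVaR differences

For $0<t<1$ write $C_t:=CVaR_{1-t}$ and
$$\Delta_t:=\{z\in L^\infty;\ 0\le z\le1/t,\ \mathbb E(z)=1\}.$$
Given $k>0$ and $\nu>0$ with $\tau:=\mu+\nu<1$, consider
$$\text{Min }\{kC_\tau(y)-C_\mu(y);\ y\in Y\}.\tag{9}$$
Problem (7) corresponds to $\nu=1/n$ and $k=1+1/(n\mu)$.

BBB turn (9) into a bilinear problem and dualize twice, once with multipliers in the dual of $L^\infty$. We use instead the following classical Neyman–Pearson type computation (compare Rockafellar and Uryasev, 2000, and Föllmer and Schied, 2016, Chapter 4).

**Lemma 5** *Let $y\in L^1$, $0<t<1$ and $\alpha=-VaR_{1-t}(y)$. For every $z\in\Delta_t$,*
$$C_t(y)+\mathbb E(yz)=\mathbb E\big((y-\alpha)^+z\big)+\mathbb E\big((\alpha-y)^+(1/t-z)\big),\tag{10}$$
*and for some $z\in\Delta_t$ both integrands on the right vanish. Consequently,*
$$C_t(y)=\max\{-\mathbb E(yz);\ z\in\Delta_t\},\tag{11}$$
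*and $C_t$ is sublinear and $L^1$-continuous.*

**Proof.** The function $s\mapsto-VaR_{1-s}(y)$ is non-decreasing, has the law of $y$, and equals $\alpha$ at $t$. Hence
$$\mathbb E\big((\alpha-y)^+\big)=\int_0^t\big(\alpha+VaR_{1-s}(y)\big)\,ds=t\alpha+tC_t(y).$$
Also $\mathbb E(yz)=\alpha+\mathbb E((y-\alpha)^+z)-\mathbb E((\alpha-y)^+z)$, and (10) follows.

By (2), $\mathbb P(y<\alpha)\le t$. By (1) and the right-continuity of distribution functions, $\mathbb P(y\le\alpha)\ge t$. So for some $\theta\in[0,1]$ the variable $z=(\mathbf 1_{\{y<\alpha\}}+\theta\mathbf 1_{\{y=\alpha\}})/t$ belongs to $\Delta_t$, and it makes both integrands vanish. They are non-negative for every $z\in\Delta_t$, which proves (11). Finally, (11) is a maximum of linear functionals of norm at most $1/t$. □

The next result is Theorem 8 of BBB. Its proof borrows two standard devices. One is the linearization of the concave part of the objective (Pham Dinh and Le Thi, 1997). The other is the auxiliary functional in Pták's (1956) proof of the Mazur–Orlicz theorem (see also Simons, 2008, Section 1).

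**Theorem 6** *Let $Y\subset L^1$ be convex and let $y^*$ solve (9). Then some $(w^*,z^*,\alpha,\alpha_0,\alpha_\mu)\in\Delta_\tau\times\Delta_\mu\times\mathbb R\times L^1\times L^1$ satisfies*
$$\begin{cases}
\alpha_0z^*=0,\quad\alpha_\mu(1/\mu-z^*)=0\\
y^*=\alpha+\alpha_0-\alpha_\mu,\quad\alpha_0\ge0,\quad\alpha_\mu\ge0\\
\mathbb E(y^*(z^*-kw^*))\le\mathbb E(y(z^*-kw^*)),&\forall y\in Y\\
\mathbb E(y^*w^*)\le\mathbb E(y^*w),&\forall w\in\Delta_\tau.
\end{cases}\tag{12}$$
*One may take $\alpha=-V(y^*)$, $\alpha_0=(y^*-\alpha)^+$ and $\alpha_\mu=(\alpha-y^*)^+$. In particular, $\alpha_0,\alpha_\mu\in L^p$ whenever $y^*\in L^p$, $1\le p\le\infty$.*

**Proof.** Choose $\alpha,\alpha_0,\alpha_\mu$ as stated. Lemma 5, applied to $y^*$ and $t=\mu$, provides $z^*\in\Delta_\mu$ such that the first two lines of (12) hold.

The functional $\rho(x):=kC_\tau(x)+\mathbb E(xz^*)$ is sublinear on $L^1$. By Lemma 5 it dominates the objective of (9), with equality at $y^*$. Therefore $\rho\ge m:=\rho(y^*)$ on $Y$. For $x\in L^1$ define
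$$g(x):=\inf\{\rho(x+\lambda y)-\lambda m;\ \lambda\ge0,\ y\in Y\}.$$
This is finite, because $\lambda m\le\rho(\lambda y)\le\rho(x+\lambda y)+\rho(-x)$. It is sublinear, because $\rho$ is sublinear and the pairs $(\lambda y,\lambda)$ form a convex cone. The Hahn–Banach theorem gives a linear functional $L\le g$. Taking $\lambda=0$ shows that $L\le\rho$. Taking $\lambda=1$ and $x=-y$ shows that $L\ge m$ on $Y$. Thus
$$L(y^*)=\rho(y^*)\le L(y),\qquad\forall y\in Y.\tag{13}$$

Put $M(x):=(\mathbb E(xz^*)-L(x))/k$. From $L(-x)\le\rho(-x)$ and (11),
$$M(x)\le C_\tau(-x)\le\mathbb E(x^+)/\tau.\tag{14}$$
So $M$ is a bounded linear functional on $L^1$, and $M(x)=\mathbb E(xw^*)$ for some $w^*\in L^\infty$. In (14), the choices $x=\pm\mathbf 1_A$, $A\in\mathcal F$, give $0\le w^*\le1/\tau$, and $x=\pm1$ gives $\mathbb E(w^*)=1$. Hence $w^*\in\Delta_\tau$ and $L(x)=\mathbb E(x(z^*-kw^*))$.

The inequality in (13) is now the third line of (12). The equality in (13) reads $-\mathbb E(y^*w^*)=C_\tau(y^*)$, which by (11) is the fourth line. □

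## 5 Examples

Suppose that $Y$ is non-empty and compact in $L^1$. Each $V_n$ is continuous by Lemma 5, so (7) is solvable. Every sequence of solutions has a cluster point in $Y$, and Theorem 2*c* applies with nothing else to verify.

### 5.1 Optimal reinsurance

Let $u\ge0$ be an integrable claim, let $h:[0,\infty)\to[0,1]$ be measurable, and let $W>1$. Consider the retention functions $R$ satisfying
$$R(0)=0,\qquad\int_s^th(r)\,dr\le R(t)-R(s)\le t-s\quad(0\le s\le t),$$
and let $Y$ consist of the variables $W\,\mathbb E(R(u))-R(u)$. This is the reinsurance problem of BBB, with all measurable marginal retentions between $h$ and $1$ allowed.

By the Arzelà–Ascoli theorem, every sequence of retention functions has a subsequence converging pointwise to a retention function. Since $0\le R(u)\le u$, dominated convergence shows that $Y$ is compact in $L^1$. Hence (6) is solvable, and every $L^1$-cluster point of solutions of (7) solves it. The finite variance and the co-monotone additivity used by BBB are not required.

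### 5.2 The role of uniform convergence

Let $\Omega=(0,1)$ with Lebesgue measure.

*Uniform convergence may fail on a compact segment.* Take $Y=\{u_a;\ 0\le a\le1\}$, where
$$u_a(\omega)=\big(1+a\log(1-\omega)\big)\mathbf 1_{(\mu,1)}(\omega).$$
For $a>0$ we have $\mathbb P(u_a\le0)>\mu$, so $V(u_a)\ge0$. However, $V_n(u_a)\to V_n(u_0)=-1$ as $a\to0$. Thus $\sup_Y(V-V_n)\ge1$ for every $n\ge n_0$. Theorem 2*c* covers this set, whereas the original statement does not.

*Uniform convergence cannot simply be deleted from Theorem 2a.* Take $Y=\{v_j;\ j\ge2\}$, where
$$v_j=(1+1/j)\,\mathbf 1_{(\mu+(1-\mu)/j^2,\,1)}.$$
Then $V=0$ on $Y$. For fixed $n$ and large $j$,
$$V_n(v_j)=-(1+1/j)\big(1-n(1-\mu)/j^2\big)<-1,$$
and these values tend to $-1$ as $j\to\infty$. So (7) is solvable and $\ell\le-1$. In the trivial topology of $Y$, the function $V$ is continuous and every $y_0\in Y$ is a cluster point, but $V(y_0)\ne\ell$.

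## 6 Conclusion

The convergence theorem of BBB follows directly from the equivalence (2) and the monotonicity (5), with weak compactness for part *b)* and Fatou's lemma for part *c)*. Uniform convergence is superfluous for feasible $L^1$-cluster points, although it cannot be dropped for arbitrary topologies. On convex feasible sets, the optimality conditions for the approximating problems follow from splitting the solution at its quantile and applying the Hahn–Banach theorem once.
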